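# Piecewise Linear Monotropic Programming Reduces in Strongly Polynomial Time to Interval Feasibility on the Same Subspace

Claude

*Autonomous unpublished manuscript*

Descent methods in monotropic programming rest on one subroutine, which tests whether a fixed subspace meets a product of closed intervals. We show that every piecewise linear monotropic program over that subspace, or over its orthogonal complement, can be solved exactly by polynomially many such tests and arithmetic operations. The bound depends only on the number of variables and pieces. The subspace is arbitrary, and the test need only answer yes or no. In particular, for each constraint matrix, primal interval feasibility, dual interval feasibility and linear optimization are equivalent under strongly polynomial reductions. The result extends to piecewise quadratic costs if taking a square root to within a factor of two is admitted as an operation.

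## 1. INTRODUCTION

In linear programming, optimization is commonly reduced to feasibility by writing the primal constraints, the dual constraints and the equality of the objectives as one system. This device changes the matrix. It is therefore of no help when feasibility is easy because of some structure in the matrix.

Networks with gains show how much can be at stake. Megiddo [10] gave a strongly polynomial algorithm for dual feasibility in 1983. One for primal feasibility came thirty years later, in work of Végh [18]. Optimization was settled in 2024 by Dadush, Koh, Natura, Olver and Végh [7]. Each step used new facts about such networks. We shall show that the first of these results implies the other two, and that the implication holds for every matrix.

The natural setting is Rockafellar's theory of monotropic programming [14]. Let $C$ be a subspace of $R^n$, given by a matrix, and let $D=C^\perp$. Let $f_1,\dots,f_n$ be closed proper convex functions on $R$, with conjugates $g_1,\dots,g_n$. The primal and dual problems are

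$$\text{minimize } F(x)=\sum_j f_j(x_j)\ \text{ over } x\in C,\tag{P}$$

$$\text{maximize } -G(v)=-\sum_j g_j(v_j)\ \text{ over } v\in D.\tag{D}$$

We take the $f_j$ to be piecewise linear or piecewise quadratic on closed intervals, with $\nu\ge n$ pieces in all. Then the $g_j$ are of the same kind and can be written down directly. If (P) and (D) are both feasible, both have optimal solutions and their values agree. Vectors $x\in C$ and $v\in D$ are both optimal exactly when $x_j\in\partial g_j(v_j)$ for all $j$ [14, §3].

A *box* is a product of nonempty closed intervals, bounded or not. The *test for $D$* is the following question:

$$\text{given a box } I,\ \text{ is } D\cap I\neq\emptyset\,?\tag{1.1}$$

Rockafellar built his algorithms around this test and singled out its efficient execution as the key computational issue. His fortified descent method reaches a $\delta$-optimal solution from $x^0$ in at most about $n[F(x^0)-\inf({\rm P})]/\delta$ iterations. We ask whether the test can yield an exact solution with a bound free of all numerical data.

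A problem *reduces strongly* to the test if it is solved by a deterministic algorithm with two properties.

- For arbitrary real data, the number of tests, arithmetic operations and comparisons is bounded by a polynomial in the number of variables and pieces.
- For rational data, all numbers that occur have length polynomial in the length of the input.

Nothing is assumed about how the test is carried out.

**Theorem 1.** *The test for $C$ reduces strongly to the test for $D$.*

**Theorem 2.** *For piecewise linear $f_j$, the problem of finding optimal solutions to* (P) *and* (D), *or determining which of them is infeasible, reduces strongly to the test for $D$.*

A *rough square root* of $t>0$ is a number between $\sqrt t$ and $2\sqrt t$. For rational $t$ we take it to be a power of 2.

**Theorem 3.** *Theorem 2 holds for piecewise quadratic $f_j$, provided that taking a rough square root counts as one operation.*

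Earlier bounds of this sort depend on the subspace. That of Tardos [16] involves the encoding length of the matrix, as does its extension to separable quadratic costs by Cui, Li and Miao [5]. Végh's quadratic algorithm [17] is for ordinary networks. Dadush, Kober and Koh [6] solve linear programs by augmenting along elementary vectors supplied by a minimum ratio subroutine. Their number of calls is polynomial in $n$ and the straight line complexity of [1], which can be exponential [2]. Our count of tests is always polynomial, although our iterates do not move along elementary vectors.

We do not give an algorithm for the test itself. The degrees of our polynomials are large, and no claim of practical efficiency is made.

The proof has two main ingredients. One is that ratios of determinants formed from arbitrary real data occupy only polynomially many scales on a doubly logarithmic axis (§3). The other is that the shape of a level set far below the current one can be predicted by a box, and that the rule of prediction needs to be revised only polynomially often (§4). Quadratic costs are treated in §5, and some consequences are drawn in §6.

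## 2. A NORMAL FORM AND ITS LEVEL SETS

Call an affine set *testable* if we can decide whether it meets a given box. Translates of a testable set are testable. So are the sets obtained by fixing coordinates or projecting them out. Linear systems and least squares problems will be solved without comment, since Gaussian elimination is strongly polynomial [8].

**Proposition 1.** *Let $A\subset R^m$ be a testable affine set and $I$ a box with $A\cap I\ne\emptyset$. Each of the following takes $O(m)$ tests.*

(a) *Finding a point of $A\cap I$.*

(b) *When $A\cap I$ is bounded, finding a vertex with $y_j\ge t$, or showing that there is none.*

(c) *When $y_j\geq 0$ on $A\cap I$, finding a point with $y_j>0$, or showing that there is none.*

**Proof.** For $i=1,\dots,m$, fix $y_i$ at a finite endpoint of $I_i$ if the system remains solvable. In the resulting face no further bound is attained. The face is therefore the whole solution set of its equations, and this gives (a).

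For (b), do the same with $y_j\ge t$ included in every test. A vertex of the resulting face that maximizes $y_j$ attains no further bound, so it is determined by the equations.

For (c), take a point $y$ from (a). If $y_j=0$, use (a) to look for a vector $h$ parallel to $A$ that has $h_j\ge1$ and the signs required by the bounds active at $y$. If there is one, move a short distance along it. ∎

A problem in *normal form* consists of a subspace $L\subset R^m$, vectors $a,c\in R^m$, a partition of the indices into $J$ and $K$, and numbers $q_j>0$ for $j\in K$. We may assume $m\ge2$. Put

$$X=\{x\in a+L^\perp \mid x_J\ge0\},\qquad Y=\{y\in c+L\mid y_J\ge0\}.$$

We are to minimize $a\cdot y+\sum_K q_jy_j^2/2$ over $Y$, and $c\cdot x+\sum_K x_j^2/(2q_j)$ over $X$. Since $(x-a)\cdot(y-c)=0$, the sum of these objectives, less $a\cdot c$, is the *gap*

$$\Delta(x,y)=\sum_{j\in J}x_jy_j+\sum_{j\in K}\frac{(x_j+q_jy_j)^2}{2q_j}.\tag{2.1}$$

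If $X$ and $Y$ are nonempty, quadratic programming duality provides an optimal pair $(x^*,y^*)$ with gap zero. We fix one for purposes of analysis. On $X\times Y$ the gap is a convex function of $x$ plus a convex function of $y$, so

$$\Delta(x,y)=\Delta(x,y^*)+\Delta(x^*,y).\tag{2.2}$$

A feasible problem (D) is put in normal form as follows. Choose $v_j^0$ in the domain of $g_j$, and cut the domain at $v_j^0$ and at the breakpoints. To each resulting interval attach a variable $t$, lying between 0 and the length of the interval. Its cost is the change in $g_j$ over the first $t$ units of the interval, measured away from $v_j^0$. Let $v_j$ be $v_j^0$ plus the variables on the right, minus those on the left. By convexity, the least cost of producing $v_j$ in this way is $g_j(v_j)-g_j(v_j^0)$.

The coordinates in $J$ are the variables $t$ and the slacks in their finite upper bounds. Those in $K$ are second copies of the variables with a quadratic term. The set $c+L$ is defined by these relations and $v\in D$, and $m=O(\nu)$. A box for $y$ confines each $t$ to an interval, and hence each $v_j$ to a sum of intervals. Thus **a test for $L$ takes at most one test for $D$.**

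Call $(x,y)\in X\times Y$ *basic* if it is the unique minimizer of $\Delta$ on the affine subset of $(a+L^\perp)\times(c+L)$ obtained by setting some of the sign-constrained coordinates to zero. When $K=\emptyset$, these are the pairs of vertices.

**Proposition 2.** *From any pair in $X\times Y$, a basic pair with no larger gap can be computed in strongly polynomial time.*

**Proof.** This is the usual purification. Let $z$ be the pair, and consider the affine set on which its vanishing sign-constrained coordinates remain zero.

Suppose $\Delta$ is affine along some direction $h\ne0$ of this set. Then $h$ vanishes in the $K$-coordinates. Since $\Delta\ge0$ on $X\times Y$, we can choose the sign of $h$ so that $\Delta$ does not increase and $h$ has a negative entry. Move along $h$ until another coordinate vanishes.

Otherwise $\Delta$ has a unique minimizer $\hat z$ on the set. Move toward $\hat z$ until it is reached or another sign-constrained coordinate vanishes.

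There are at most $2m+1$ steps. Each replaces $z$ by $\hat z$, by $z-(z_i/h_i)h$, or by $(z_i\hat z-\hat z_iz)/(z_i-\hat z_i)$. The vectors $h$ and $\hat z$ depend only on the data and the zero pattern. Hence the length of a rational $z$, written over a common denominator, grows additively. ∎

The normal form is *strictly feasible* if $x_J>0$ for some $x\in X$ and $y_J>0$ for some $y\in Y$. In that case define, for $\varepsilon>0$ and $j\in J$,

$$Y(\varepsilon)=\{y\in Y\mid \Delta(x^*,y)\le\varepsilon\},\qquad V_j(\varepsilon)=\max_{y\in Y(\varepsilon)}y_j,\qquad u_j(\varepsilon)=\frac{\varepsilon}{V_j(\varepsilon)}.$$

Taking $x_J>0$ in (2.2) shows that $Y(\varepsilon)$ is bounded, and clearly $V_j(\varepsilon)>0$. In the linear case, $V$ is the max central path of [1].

Contraction toward $y^*$ gives $V_j(\lambda\varepsilon)\le\lambda V_j(\varepsilon)$ for $\lambda\ge1$. Also $x_j^*y_j\le\varepsilon$ on $Y(\varepsilon)$. Consequently

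$$V_j \text{ and } u_j \text{ are nondecreasing},\qquad V_j(\varepsilon)\ge y_j^*,\qquad u_j(\varepsilon)\ge x_j^*.\tag{2.3}$$

## 3. THE SPARSITY OF SCALES

Our searches will repeatedly square a ratio. The next result limits how often this can be done, however large or small the data may be. It is a multiplicative counterpart of a lemma of Goemans on subset sums, used by Radzik [13]. The counting is that of Siegel's lemma. Rapidly growing sequences were used in a related way by Strassen [15].

**Proposition 3.** *Let $\alpha\in R^N$. Suppose that each of $\rho_1,\dots,\rho_k$ is a quotient of two determinants of order at most $d$, with entries among $0,\pm1,\pm\alpha_1,\dots,\pm\alpha_N$. If $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$ for all $i$, then*

$$2^k\le(kd+1)^{N+2},\qquad\text{and so}\qquad k=O(N\log(2Nd)).$$

**Proof.** Write $\rho_i=P_i(\alpha)/Q_i(\alpha)$, regarding the determinants as integer polynomials in $N$ variables. For $e\in\{0,1\}^k$ let

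$$M_e=\prod_i P_i^{e_i}Q_i^{1-e_i}.$$

Up to a common nonzero factor, $M_e(\alpha)$ equals $\prod_i\rho_i^{e_i}$. By induction, $\rho_i\ge2\rho_1\cdots\rho_{i-1}$. So when these $2^k$ products are listed in binary order, each is at least twice its predecessor, and their subset sums are distinct. The $2^{2^k}$ subset sums of the polynomials $M_e$ are therefore distinct too.

Each such sum has degree at most $kd$, so it is described by at most $(kd+1)^N$ coefficients. Each coefficient is an integer of absolute value at most $(2\cdot d!)^k$, which leaves at most $2^{(kd+1)^2}$ choices. Comparing the two counts gives the inequality. ∎

We apply this to two kinds of families of positive numbers, whose members we call *landmarks*:

(i) the positive $j$th coordinates of the vertices of one polytope $A\cap I$ in $R^m$;

(ii) the positive gaps of the basic pairs of one problem in normal form.

In either family, the ratio of two landmarks is a quotient as in Proposition 3, with $N=O(m^2)$ and $d=O(m)$. For (i) this follows from Cramer's rule, since a product of determinants is a determinant. For (ii), write $2\Delta=z^THz+2h\cdot z+h_0$ on $(a+L^\perp)\times(c+L)$. Let $Ez=e$ be independent equations for the affine subset defining a basic pair, chosen from a fixed system and the equations $z_i=0$. The minimizer is unique, so its value is the Schur complement

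$$2\Delta=\det\begin{pmatrix}H&E^T&h\\E&0&-e\\h^T&-e^T&h_0\end{pmatrix}\Big/\det\begin{pmatrix}H&E^T\\E&0\end{pmatrix}.$$

There is thus a number

$$\Lambda=O(m^2\log m)$$

bounding the length of every sequence of ratios of landmarks, from one family, with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$.

**Proposition 4.** *Let $\rho_1,\dots,\rho_k\ge2$ be ratios of landmarks from one family. If $\rho_i^4\ge\rho_{i+1}\cdots\rho_k$ for every $i$, then $k\le11\Lambda$.*

**Proof.** Put $T_i=\sum_{l\ge i}\log\rho_l$. Then $\log\rho_i\ge T_i/5$ and $T_{i+1}\le\frac45T_i$. Hence

$$\log\rho_{i+11}\le5(4/5)^{11}\log\rho_i\le\tfrac12\log\rho_i.$$

Apply the bound $\Lambda$ to every eleventh term, in reverse order. ∎

All our searches obey one rule, a form of unbounded search [3]. The search stands at a landmark $\varepsilon$ and makes *trials*. A trial has a *target* $\varepsilon'<\varepsilon$. If it succeeds, the search moves to a landmark not exceeding $\varepsilon'$, or to zero, where it stops. If it fails, the search stays where it is.

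Trials are grouped into *runs*. A run beginning at $\varepsilon_0$ has first target $\varepsilon_0/2$, or a lower one if so specified. Its later targets are

$$\varepsilon'=\varepsilon/\rho,\qquad\text{where }\rho=\varepsilon_0/\varepsilon.\tag{3.1}$$

A failure ends the run, and the next run begins at the current landmark. The final value of $\rho$ is the *ratio* of the run. Every success after the first at least squares $\rho$, so **a run contains at most $\Lambda+1$ trials.**

**Proposition 5.** *Let $A$ be testable and $A\cap I$ a nonempty polytope on which $y_j\ge0$. With $O(m\Lambda^2)$ tests, one can compute a number $w_j$ between the maximum of $y_j$ and twice that maximum. It is twice a coordinate of a vertex.*

**Proof.** By Proposition 1 we find that the maximum is zero, or else obtain a vertex with $y_j>0$. Apply the search rule to $\varepsilon=1/y_j$, using Proposition 1(b) for the trials. Stop when the first trial of a run fails, and return $2y_j$.

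Let $\rho_1,\dots,\rho_k$ be the ratios of the earlier runs. Run $i$ ended because no vertex improves on the current one by the factor $\rho_i$. Hence $\rho_i>\rho_{i+1}\cdots\rho_k$, and $k\le11\Lambda$ by Proposition 4. ∎

From now on let

$$\theta=16m.$$

**Proposition 6.** *Let the normal form be strictly feasible and $L$ testable. Given a pair in $X\times Y$ with gap $\varepsilon>0$, one can compute with $O(m^2\Lambda^2)$ tests a vector $w$ such that*

$$V_j(\varepsilon)\le w_j\le\theta V_j(\varepsilon)\qquad(j\in J).\tag{3.2}$$

*Rough square roots are needed only if $K\ne\emptyset$.*

**Proof.** Keep the $x$ of the pair fixed. Requiring every term of (2.1) to be at most $2\varepsilon$ confines $y$ to a box. Apart from a sign convention, this is the box of approximate subgradients used in fortified descent [14, §4]. For $j\in K$, compute the endpoints with rough square roots. This may enlarge the interval, but the term stays at most $8\varepsilon$.

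By (2.2), the part of $Y$ in this box contains $Y(\varepsilon)$ and lies in $Y(8m\varepsilon)$. Apply Proposition 5 to each $j\in J$. ∎

## 4. LONG STEPS FOR LINEAR COSTS

In Propositions 7–9 we assume that $K=\emptyset$, that the normal form is strictly feasible, and that $L$ is testable. The gap is then $x\cdot y$.

Proposition 6 passes from a pair with a small gap to an estimate of $V$. There is also a passage in the opposite direction, which needs no tests. It uses the perceptron argument [12].

**Proposition 7.** *There is a strongly polynomial procedure which, given $\varepsilon'>0$ and $w'>0$, either returns a pair in $X\times Y$ with gap at most $\varepsilon'$ or gives up. It returns a pair whenever*

$$V(\varepsilon')\le w'\le\theta^4V(\varepsilon').\tag{4.1}$$

**Proof.** Put $\kappa=\theta^4$. Use the coordinates $z=(\xi,\sigma)$, where $\xi_j=x_jw'_j/\varepsilon'$ and $\sigma_j=y_j/w'_j$. Let $Z$ be the affine set $(a+L^\perp)\times(c+L)$ in these coordinates. We seek a point of $Z$ where the functions

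$$h_i(z)=z_i\quad(i=1,\dots,2m),\qquad h_0(z)=\frac{1-\xi\cdot\sigma}{3m\kappa}$$

are all nonnegative. They are affine on $Z$. Let $\nabla h_i$ denote their gradients within $Z$, and put $\eta=1/(6m\kappa)$.

Start at the point of $Z$ nearest the origin. While some $h_i(z)$ is negative, replace $z$ by $z+\eta\nabla h_i$. Give up if more than $324m^3\kappa^4$ steps are called for. Every iterate is the starting point plus a small integer combination of fixed vectors, so lengths remain polynomial.

Suppose (4.1) holds. By strict feasibility, the central path contains a pair $(\bar x,\bar y)$ with $\bar x_j\bar y_j=\varepsilon'/(2m)$ for all $j$. Its gap is $\varepsilon'/2$, so $\bar y\in Y(\varepsilon')$ and $\bar\sigma_j\le1$. By (2.2), $\bar x\cdot y\le2\varepsilon'$ on $Y(\varepsilon')$. Thus $\bar x_jV_j(\varepsilon')\le2\varepsilon'$, and $\bar\xi_j\le2\kappa$.

Since $\bar\xi_j\bar\sigma_j=1/(2m)$, it follows that $h_i(\bar z)\ge\eta$ for every $i$. Moreover $|\bar z|^2\le9m\kappa^2$. All the gradients have norm at most 1, because $\nabla h_0$ is a projection of $-(\bar\sigma,\bar\xi)/(3m\kappa)$. A step therefore changes $|z-\bar z|^2$ by

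$$2\eta\,[h_i(z)-h_i(\bar z)]+\eta^2|\nabla h_i|^2\le-\eta^2.$$

Initially $|z-\bar z|^2\le|\bar z|^2\le9m\kappa^2$, so the limit on steps is not exceeded. ∎

The task is now to estimate $V(\varepsilon')$ at a level $\varepsilon'$ that has not yet been reached. Say that $j$ is *settled* at level $\varepsilon$ if

$$u_j(\varepsilon)\le\theta x_j^*.$$

By (2.3), it is then settled at all lower levels. Bounds on the settled coordinates are enough to describe a level set.

**Proposition 8.** *Let $0<\varepsilon'\le\varepsilon$ and $w\ge V(\varepsilon)$. Let $S$ be a set of indices, with positive numbers $r_i\ge x_i^*/\theta$ for $i\in S$. Suppose that*

$$u_i(\varepsilon')\ge r_i/\theta^2\ \text{ for all } i\in S,\qquad\text{and no } j\notin S \text{ is settled at level }\varepsilon'.\tag{4.2}$$

*Then the polytope*

$$Y_S=\{y\in Y\mid y\le w,\ \ y_i\le\theta^2\varepsilon'/r_i\ \text{ for } i\in S\}\tag{4.3}$$

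*satisfies $Y(\varepsilon')\subset Y_S\subset Y(2m\theta^3\varepsilon')$.*

**Proof.** We have $V(\varepsilon')\le w$, and $V_i(\varepsilon')=\varepsilon'/u_i(\varepsilon')\le\theta^2\varepsilon'/r_i$ for $i\in S$. This gives the first inclusion.

For the second, let $y\in Y_S$ have $\gamma=x^*\cdot y>\varepsilon'$. For $i\in S$ we have $x_i^*y_i\le\theta^3\varepsilon'$. For $j\notin S$,

$$x_j^*y_j\le x_j^*V_j(\gamma)=\frac{\gamma x_j^*}{u_j(\gamma)}\le\frac{\gamma x_j^*}{u_j(\varepsilon')}\le\frac{\gamma}{\theta}.$$

Summing gives $\gamma\le m\theta^3\varepsilon'+\gamma/16$. ∎

We cannot tell which indices are settled. But $u_j$ hardly changes once $j$ is settled, so we keep the indices in a list and send to the end any index whose $u_j$ is seen to fall substantially. The initial segments of the list are the candidates for $S$.

**The algorithm.** The state consists of a basic pair with gap $\varepsilon$, a vector $w$ satisfying (3.2), a list of the indices, and reference values $r_j$. At the start the list is arbitrary and $r_j=\varepsilon/w_j$. Targets are chosen by the rule of §3. A trial with target $\varepsilon'$ goes as follows.

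1. For each of the $m+1$ initial segments $S$ of the list, including the empty one, form $Y_S$. If it is nonempty, estimate its coordinate maxima by Proposition 5. If the resulting vector $w'$ is positive, apply Proposition 7.
2. If no pair is returned, the trial fails. Otherwise make a returned pair basic by Proposition 2. Stop if its gap is zero.
3. Update $\varepsilon$, and recompute $w$ by Proposition 6. For each $j$ with $\varepsilon/w_j<r_j/\theta^2$, *move* $j$ to the end of the list and reset $r_j=\varepsilon/w_j$.

**Proposition 9.** *Starting from any pair in $X\times Y$, made basic, the algorithm finds an optimal pair in $O(m^2\Lambda^2)$ trials and $O(m^{13}\log^4m)$ tests. It is a strong reduction to the test for $L$.*

**Proof.** By (2.3), (3.2) and step 3, every state satisfies

$$x_j^*/\theta\le\varepsilon/w_j\le u_j(\varepsilon),\qquad r_j\ge x_j^*/\theta,\qquad u_j(\varepsilon)\ge r_j/\theta^2.\tag{4.4}$$

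The first trial of a run always succeeds. Indeed, for $\varepsilon'=\varepsilon/2$ and $S=\emptyset$ we have $V(\varepsilon')\le w'\le2w\le4\theta V(\varepsilon')$, which implies (4.1). A trial also succeeds if (4.2) holds for some initial segment, since Proposition 8 then gives $V(\varepsilon')\le w'\le4m\theta^3V(\varepsilon')$.

In a given state, let $B$ be the set of settled indices, and let $S$ be the shortest initial segment containing $B$. Divide the computation into *epochs*. An epoch ends when $B$ grows or a member of $S$ is moved. Within an epoch, $B$, $S$ and the values $r_i$ for $i\in S$ are constant.

We first count the epochs. If $j$ is moved while settled, its new reference value is at most $\theta x_j^*$. From then on $\varepsilon/w_j\ge x_j^*/\theta\ge r_j/\theta^2$, so it is never moved again. Hence at most $2m$ epochs end with the growth of $B$ or the move of a member of $B$. At the end of any other epoch, $B$ is unchanged and $S$ simply loses the members that were moved. This can happen at most $m$ times in succession. There are therefore at most $(2m+1)(m+1)$ epochs.

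Next we count the failures in one epoch. By (4.4), condition (4.2) holds for $S$ at every level occupied during the epoch. By (2.3), if it holds at one level, it holds at all higher levels. So the target of a failed trial lies below every level occupied during the epoch.

Let $\rho_1,\dots,\rho_k$ be the ratios of the runs that end in failure during the epoch. These runs are consecutive. If run $i$ ends at level $\varepsilon_i$, we have just shown that

$$\varepsilon_i/\rho_i<\varepsilon_k=\varepsilon_i/(\rho_{i+1}\cdots\rho_k).$$

Proposition 4 gives $k\le11\Lambda$.

There are thus $O(m^2\Lambda)$ runs, each with at most $\Lambda+1$ trials. So the algorithm stops, which it can do only at gap zero. A trial uses $O(m^3\Lambda^2)$ tests and polynomially many operations. The total number of tests is $O(m^5\Lambda^4)$.

Finally, lengths of numbers do not accumulate from one trial to the next. A basic pair is determined by the original data and a zero pattern. Each $w$ and each $r_j$ comes from one basic pair through the vertices of one polytope. Each target comes from at most two basic pairs. All inputs to a trial therefore have polynomial length, and so does everything computed in it. ∎

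To obtain strict feasibility, we use a familiar operation. Suppose some coordinates $y_j$, $j\in J$, vanish identically on $Y$, as can be detected by Proposition 1(c). *Deleting* them means fixing them at zero in $c+L$ and projecting them out of $a+L^\perp$. The result is again a normal form. Its problem in $y$ is unchanged, and its set $Y$ has a point with $y_J>0$. Its set $X$ contains the projection of the old one. The same operation is available with the roles of $x$ and $y$ exchanged.

**Proof of Theorem 1.** Let the intervals of a box $I$ have endpoints $\alpha_j\le\beta_j$. By separation of polyhedra, $C\cap I=\emptyset$ exactly when some $v\in D$ has $\sup_{x\in I}v\cdot x<0$. Equivalently, the following problem has a negative value:

$$\text{minimize }\sum_j(\beta_jv_j^+-\alpha_jv_j^-)\quad\text{subject to}\quad v^+-v^-\in D,\quad 0\le v^\pm\le b^\pm.$$

Here $b_j^+=1$ if $\beta_j$ is finite. Otherwise $b_j^+=0$ and the term $\beta_jv_j^+$ is omitted. The number $b_j^-$ is defined likewise from $\alpha_j$.

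Take $y=(v^+,v^-,b^+-v^+,b^--v^-)$. This gives a normal form with $K=\emptyset$ and $Y\ne\emptyset$, in which a test for $L$ takes at most one test for $D$. Delete the coordinates that vanish on $Y$. The sum of the remaining coordinates is constant on $c+L$, so the vector $\mathbf 1$ of ones lies in $L^\perp$. Hence $a+M\mathbf 1$ is a positive point of $X$ when $M>\max|a_j|$. Propositions 1 and 9 now give the optimal value. ∎

**Proof of Theorem 2.** By Theorem 1, both $C$ and $D$ are testable, so we can decide the feasibility of (P) and (D). Suppose both are feasible. Put (D) in normal form. Since (D) has an optimal solution, $X$ and $Y$ are nonempty.

Delete the coordinates in $J$ that vanish on $Y$, and call the result the first problem. Both of its affine sets are testable, by Theorem 1 applied to $L$. Now delete the coordinates in $J$ that vanish on its set $X$. This second problem is strictly feasible, and its problem in $x$ is the same as that of the first.

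Proposition 1 provides a starting pair for the second problem, and Proposition 9 provides an optimal $x^*$. In the first problem, the points $y\in Y$ with $\Delta(x^*,y)=0$ form the intersection of $c+L$ with a box. Proposition 1 finds one, and this yields an optimal $v$ for (D). Lastly, Proposition 1 finds $x\in C$ with $x_j\in\partial g_j(v_j)$ for all $j$. ∎

## 5. QUADRATIC COSTS

The proof just given used $K=\emptyset$ only in the appeal to Proposition 9. For Theorem 3 it is therefore enough to solve a strictly feasible normal form with general $K$, given a starting pair and a test for $L$. Theorem 2 is available for piecewise linear problems on either side.

Good estimates of the quadratic coordinates lead to a pair with a small gap.

**Proposition 10.** *Suppose we are given $\eta>0$ and numbers $\tilde x_j,\tilde y_j$ such that*

$$(\tilde x_j-x_j^*)^2/q_j\le\eta,\qquad q_j(\tilde y_j-y_j^*)^2\le\eta\qquad(j\in K).\tag{5.1}$$

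*Then rough square roots and two piecewise linear problems with $O(m\theta^3)$ pieces yield a pair with gap at most $m\eta/\theta^6$.*

**Proof.** Let $\delta_j$ be a rough square root of $\eta/q_j$. Restrict $y_j$ to the interval $\tilde y_j\pm\delta_j$, which contains $y_j^*$. Replace $q_jy_j^2/2$ there by its linear interpolant with mesh $\delta_j/\theta^3$. The interpolant lies above the function by at most

$$q_j\delta_j^2/(8\theta^6)\le\eta/(2\theta^6).$$

A solution of the resulting problem is thus within $m\eta/(2\theta^6)$ of optimality. Treat $x$ in the same way, using the intervals $\tilde x_j\pm q_j\delta_j$. ∎

**Proof of Theorem 3.** We again search through basic pairs by the rule of §3, computing $w$ at each one by Proposition 6.

The first target of a run is now $\varepsilon_0/\theta^4$. This trial always succeeds. By (2.2) and the relation $x_j^*=-q_jy_j^*$ for $j\in K$, the current pair satisfies (5.1) with $\eta=2\varepsilon_0$, and Proposition 10 applies.

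Consider a later trial, at level $\varepsilon$, with $\rho=\varepsilon_0/\varepsilon\ge\theta^4$. Let $w^0$ be the value of $w$ at the start of the run. Since $u_j(\varepsilon)V_j(\varepsilon)=\varepsilon$, one of these two factors has accounted for at least half of the logarithmic decrease. We guess that it can fall by a further factor $\rho$. Thus, for $j\in J$, put

$$(\xi_j,\sigma_j)=\begin{cases}(\theta\varepsilon/w_j,\ \ w_j/\rho)&\text{if }(w_j^0/w_j)^2\ge\rho,\\[2pt](\theta\varepsilon/(\rho w_j),\ \ w_j)&\text{otherwise.}\end{cases}$$

Let $(\tilde x,\tilde y)$ minimize $\sum_J[(x_j/\xi_j)^2+(y_j/\sigma_j)^2]$ subject to

$$x\in a+L^\perp,\qquad y\in c+L,\qquad x_j=-q_jy_j\quad(j\in K).$$

Carry out the construction of Proposition 10 with $\eta=2m\theta\varepsilon/\rho$. The trial succeeds if this gives a pair with gap at most $\varepsilon/\rho$, which we then make basic.

We claim that the trial succeeds whenever

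$$x_j^*\le\xi_j\quad\text{and}\quad y_j^*\le\sigma_j\qquad\text{for all } j\in J.\tag{5.2}$$

In that case the sum of squares is at most $m$ at $(x^*,y^*)$, because $x_j^*y_j^*=0$. It is then at most $m$ at $(\tilde x,\tilde y)$, and at most $4m$ at their difference. We have $(\tilde x-x^*)\cdot(\tilde y-y^*)=0$ and $\xi_j\sigma_j=\theta\varepsilon/\rho$. Therefore

$$\sum_Kq_j(\tilde y_j-y_j^*)^2=\sum_J(\tilde x_j-x_j^*)(\tilde y_j-y_j^*)\le\frac{\theta\varepsilon}{\rho}\cdot\frac{4m}{2}=\eta.$$

Since $\tilde x_j-x_j^*=-q_j(\tilde y_j-y_j^*)$ on $K$, both parts of (5.1) hold. As $m\eta/\theta^6\le\varepsilon/\rho$, the claim follows.

Now consider a run that ends in failure, and choose $j$ violating (5.2). In the first case of the definition, $\xi_j\ge u_j(\varepsilon)\ge x_j^*$, so the violated bound is the one on $y_j^*$. By (3.2),

$$V_j(\varepsilon)<\rho y_j^*,\qquad \frac{V_j(\varepsilon_0)}{V_j(\varepsilon)}\ge\frac{\sqrt\rho}{\theta}\ge\rho^{1/4}.$$

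In the second case $\sigma_j\ge y_j^*$, and we obtain instead

$$u_j(\varepsilon)<\rho x_j^*,\qquad \frac{u_j(\varepsilon_0)}{u_j(\varepsilon)}=\frac{\rho V_j(\varepsilon)}{V_j(\varepsilon_0)}\ge\frac{\sqrt\rho}{\theta}\ge\rho^{1/4}.$$

Charge the run to $V_j$ or to $u_j$ accordingly.

Let $\rho_1,\dots,\rho_k$ be the ratios of the runs charged to one of these functions. After the $i$th of them, the function is within a factor $\rho_i$ of its lower bound in (2.3). It never rises as the level falls, and the later charged runs divide it by at least $(\rho_{i+1}\cdots\rho_k)^{1/4}$. Proposition 4 gives $k\le11\Lambda$.

There are thus at most $22m\Lambda+1$ runs and $O(m\Lambda^2)$ trials before the gap is zero. The inputs to each trial come from at most two basic pairs, so lengths remain polynomial as before. ∎

## 6. SOME CONSEQUENCES

Let $C$ be the kernel of a matrix with at most two nonzero entries in each column. The test for $D$ is then a system with two variables per inequality, which Megiddo's algorithm [10] solves in strongly polynomial time. Theorems 1 and 2 recover the strong polynomiality results of [18] and [7], with worse exponents, and use no further property of networks. Theorem 3 covers piecewise quadratic costs as well, in the model with rough square roots.

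A test can also be transferred to nearby subspaces. Parametric search [9], [11] handles a fixed number of side constraints, but it requires access to an algorithm that treats the varying data linearly. No such access is needed here.

**Corollary 1.** *Fix $k$, and let $C'\subset R^n$ be a given subspace with $\dim(C+C')-\dim(C\cap C')\le k$. Then piecewise linear monotropic programming over $C'$ reduces strongly to the test for $D$.*

**Proof.** Pass from $C$ down to $C\cap C'$ and then up to $C'$, one dimension at a time. If $E$ is testable, Theorems 1 and 2 give the infimum and supremum of $h\cdot x$ over $E\cap I$. These decide whether $E\cap h^\perp$ meets $I$, which handles a step down. A step up is a step down for the orthogonal complement, so Theorem 1 handles it. Finally apply Theorem 2. ∎

One of Rockafellar's motives in [14] was to avoid paying for every piece of a finely divided cost function. Clarkson's reweighting method [4] adds this feature to Theorem 2. Because the pieces are linearly ordered, no random sampling is required.

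**Corollary 2.** *Suppose the $f_j$ are piecewise linear, with their pieces stored in sorted arrays. Then the problem in Theorem 2 can be solved with $\mathrm{poly}(n)\log(2\nu)$ tests for $D$ and $\mathrm{poly}(n,\log\nu)$ operations.*

**Proof.** Feasibility is decided as before, so assume both problems are feasible. On its domain, $f_j$ is the maximum of its affine pieces. Fix an optimal solution of (P), and call the at most $2n$ pieces active there *essential*. Retaining only these pieces leaves the optimal value unchanged.

Give every piece weight 1, and let $W$ denote the current total weight. In each round, select $O(n^2)$ pieces, including the first and last of each function, so that every block of consecutive unselected pieces has weight at most $W/(8n^2)$. Replace each $f_j$, on the same domain, by the maximum of its selected pieces. The dual domains are unchanged. Solve this relaxed problem by Theorem 2, obtaining $x$ and $v$.

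Test whether $C$ meets the product of the intervals $\partial g_j(v_j)$. If it does, $v$ is optimal and Proposition 1 finishes the computation.

Otherwise the relaxed value is at most $-G(v)$, which is less than the true value. So some essential piece exceeds the relaxed function at the corresponding $x_j$. For each $j$, the pieces that exceed the relaxed function at $x_j$ are consecutive and unselected. If there are any, double the weights in the block containing them.

Each such round multiplies $W$ by at most $1+1/(8n)$ and doubles the weight of an essential piece. After $t$ rounds,

$$2^{t/(2n)}\le\nu\,(1+1/(8n))^t,$$

so $t=O(n\log(2\nu))$. The weights are constant on $O(nt)$ intervals of indices. They can therefore be stored implicitly, with all selections made by binary search. ∎
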